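# Card Removal Makes Three-Player Poker PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replicator dynamics and regret minimization appear to find Nash equilibria in multiplayer Kuhn poker, although no theorem says that they should. This suggests that the rules of poker may escape the hardness of general multiplayer games. We show that they do when each player holds one card, and do not when each player holds two. For any fixed number of players, one-card Kuhn poker has a fully polynomial approximation scheme. With three players and two hole cards, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete, even with a fairly shuffled deck, Kuhn's single bet, and only three hand ranks. The same holds for river endgames of Texas hold'em with the standard hand rankings and a large deck. Consequently, unless PPAD is solvable in polynomial time, sequence-form replicator dynamics have no polynomial convergence guarantee in three-player poker. We also give a four-card game in which their continuous-time averages provably fail to converge.

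**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Poker; multiplayer; Nash equilibrium; PPAD; replicator dynamics; sequence form

## 1. INTRODUCTION

Learning dynamics are a standard tool for computing strategies in imperfect-information games. In two-player zero-sum games they have convergence guarantees, and equilibria can also be found by linear programming in the sequence form [14]. With a third player these guarantees disappear. The same methods nevertheless produce strong multiplayer poker agents [1, 4]. Lanctot [15] ran sequence-form replicator dynamics (SFRD) [11] on an $n$-player family of Kuhn poker games, and saw the average strategies approach equilibrium for two, three, and four players.

It is natural to ask whether poker is special. General hardness results [5, 7] do not settle this, because they need freely chosen payoffs. In poker the payoffs are fixed by the betting, the hands are linearly ordered, and all cards come from one deck. Two structural explanations for the success of self-play have been proposed: the removal of dominated actions [12], and closeness to a constant-sum polymatrix game [16]. Exact solutions are known for very small games [17, 19], and larger decks have been studied numerically [3]. A recent exact method solves three-player Kuhn poker with four cards in about a second, but did not finish with five cards in eight hours [10]. We know of no earlier polynomial approximation guarantee or hardness result for these multiplayer games.

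This paper locates the boundary. We begin with a fully polynomial approximation scheme for one hole card and any fixed number of players. For a fixed number of hole cards and a fair $m$-card deck, it still reaches accuracy $O(1/m)$. We then prove that three players and two hole cards make inverse-polynomial accuracy PPAD-complete, in two settings. The first uses the standard hold'em ranking and encodes the input in the players' ranges. The second, our main result, uses a fair shuffle and encodes the input in the ranking. Neither the number of players nor the number of hole cards can be lowered, unless PPAD is solvable in polynomial time. We close with the consequences for SFRD.

Both reductions hide a hard problem inside a balanced game of matching-pennies type, an idea from [5, 7]. Here that game is between a bluffer and a caller, and the hidden problem is carried by card removal. When we count the hands available to the third player, a hand containing one card of the bluffer and one of the caller is subtracted twice and must be added back. This correction depends on the particular pair of hands, and we use it as a wire.

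## 2. GAME THEORY BACKGROUND

This section fixes the poker model, the dynamics, and the problem from which we reduce.

### 2.1 Poker with Kuhn's Betting

There are $n$ players and a deck of $m$ cards. A **hand** is a set of $r$ cards. A **ranking** assigns an integer to each hand. The **range** $w_i$ of player $i$ gives each hand a nonnegative integer weight, written in unary. Chance deals pairwise disjoint hands $h_1,\dots,h_n$ with probability proportional to $\prod_i w_i(h_i)$. Under a **fair shuffle** every weight is 1.

Each player antes one chip. Players $1,\dots,n$ in turn check or bet one chip. After the first bet, each other player, in cyclic order, calls or folds. The best hands that have not folded share the pot equally. The game KP($n$) of [15] has $r=1$, $m=n+1$, distinct ranks, and a fair shuffle.

We treat the ante as sunk, so folding pays 0. With three players, an uncalled bet pays 3, beating one opponent who put in a chip pays 4, and losing after putting in a chip pays $-1$.

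A **plan** specifies how a player acts with a given hand, and a strategy gives a distribution over plans for each hand. In an **$\epsilon$-equilibrium**, no deviation raises a player's expected payoff by more than $\epsilon$. Finding one is in PPAD [6, 9], so only hardness needs proof below.

A profile is **$\eta$-supported** if, conditional on each hand, every plan used is within $\eta$ of optimal. Such a profile is an $\eta$-equilibrium. The **gain** of a final bet or call is its expected advantage over checking or folding, conditional on the hand but not on the opponents' earlier actions. In an $\eta$-supported profile, an action with gain above $\eta$ is always taken, and one with gain below $-\eta$ never is. The next conversion is standard [5, 7].

**Lemma 1.** *If every hand that can be dealt has probability at least $\tau$, an $\epsilon$-equilibrium can be turned in polynomial time into an $O(\sqrt{\epsilon/\tau})$-supported profile. Deleting plans of total probability at most $\alpha<1$ per hand from an $\eta$-supported profile leaves it $(\eta+O(\alpha))$-supported.*

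**Proof.** Deleting probability $\alpha$ per hand and renormalizing changes every conditional payoff by $O(\alpha)$. This gives the second claim. For the first, each hand has conditional regret at most $\epsilon/\tau$. The plans with regret above $\sqrt{\epsilon/\tau}$ therefore have probability at most $\sqrt{\epsilon/\tau}$, and we delete them. □

### 2.2 Sequence-Form Replicator Dynamics

Let $u_i(I,a)$ be the payoff of player $i$ from playing to reach information set $I$, taking $a$ there, and otherwise following the current strategy $\sigma_i$. In behavioral terms, discrete-time SFRD [11, 15] multiplies $\sigma_i(I,a)$ by $u_i(I,a)$ and renormalizes, with payoffs shifted to be at least 1. Continuous-time SFRD satisfies

$$\frac{d}{dt}\log\frac{\sigma_i(I,a)}{\sigma_i(I,b)}=u_i(I,a)-u_i(I,b). \tag{1}$$

The **average profile** is the time average of the realization plans.

### 2.3 A Hard Fixed-Point Problem

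An instance of **Inhibition** is a simple directed graph on a set $V$, with in-degrees at most 2 and out-degrees at most $\Delta$. A **$\delta$-solution** is a real vector $x$ with

$$\Big|x_u-\Big(1-\sum_{v\to u}x_v\Big)^+\Big|\le\delta\qquad\text{for all }u\in V.$$

This is a form of the directed public goods games of Papadimitriou and Peng [18]. We derive the version we need from [8].

**Lemma 2.** *For some constants $\delta>0$ and $\Delta$, finding a $\delta$-solution is PPAD-hard.*

**Proof.** Pure-Circuit asks for values in $\{0,1,\bot\}$ on the nodes of a cyclic circuit, subject to the following gates.

- NOT negates a bit.
- NOR outputs 1 if both inputs are 0, and 0 if either input is 1.
- PURIFY has two outputs. At least one is a bit, and both copy the input if it is a bit.

The problem is PPAD-complete when every node is the output of exactly one gate and the input of exactly one gate [8, Corollary 2.3].

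Write $[t]$ for $t$ clamped to $[0,1]$. On inputs in $[0,1]$, single vertices compute $1-t$ and $1-[s+t]$. Double negation makes copies, so constant-size networks compute $[2t]$ and $1-[2(1-t)]=[2t-1]$. Composing these gives $F(t)=[8t-1]$.

Implement NOT by $F(1-t)$, NOR by $F(1-[s+t])$, and PURIFY by the pair $F(t)$ and $1-F(1-t)=[8t-6]$. Read values at most $1/10$ as 0, values at least $9/10$ as 1, and the rest as $\bot$. Each network errs by $O(\delta)$, so all gates are satisfied for small $\delta$. The degrees are bounded. □

In both reductions we choose a parameter $k=\max(k_0,|V|^2)$, where $k_0$ is a large absolute constant. Asymptotic notation refers to $k\to\infty$, uniformly over instances and profiles.

## 3. THE COMPLEXITY OF MULTIPLAYER POKER

We treat one hole card first, then hold'em endgames, and then the fair shuffle. The three subsections are logically independent, but the second shows the mechanism of the third in a simpler setting.

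### 3.1 One Hole Card

The algorithm rounds strategies to a grid and uses dynamic programming, as in [13]. Here every hand interacts with every other, so we need a short summary of the play on a set of cards.

**Theorem 1.** *Fix $n$ and $r$. If $r=1$, an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $1/\epsilon$. For any $r$, an $(\epsilon+O(\chi))$-equilibrium can be computed in such time, where $\chi$ is the probability that hands drawn independently from the ranges overlap. Under a fair shuffle, $\chi=O(1/m)$.*

**Proof.** Let $r=1$ and number the cards by nondecreasing rank. Consider profiles in which player $i$, holding $c$, uses plan $s$ with probability $a_i(c,s)/N$, for integers $a_i(c,s)$. Call card $c$ *good* if it contributes at most $\epsilon/m$ to each player's regret. For a suitable $N=O(m/\epsilon)$, rounding an exact equilibrium makes every card good. Any profile in which every card is good is an $\epsilon$-equilibrium.

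Take variables $t_{i,s}$ subject to $t_{i,s}t_{i,s'}=0$ for all $i,s,s'$, and put

$$P_c=1+\sum_{i,s}w_i(c)\,a_i(c,s)\,t_{i,s}.$$

In the product of $P_c$ over a set of cards, consider the coefficient of $\prod_{j\in J}t_{j,s_j}$. It is $N^{|J|}$ times the weight with which the players in $J$ hold distinct cards of that set and use the plans $s_j$. There are constantly many coefficients, each a polynomially bounded integer. Such products therefore range over a set of polynomial size.

For card $c$, let $B,T^-,T^+,A$ be the products over the lower cards, the tied cards before $c$, the tied cards after $c$, and the higher cards. A player's payoff depends only on the plans and on which opponents are lower, tied, or higher. Hence $(a(c),B,T^-,T^+,A)$ determines whether $c$ is good.

Build a layered graph whose layer $c$ contains the tuples that pass this test. Join a tuple to a primed tuple in layer $c+1$ under the following conditions.

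- If $c$ and $c+1$ are tied: $B'=B$, $A'=A$, $(T^-)'=T^-P_c$, and $T^+=P_{c+1}(T^+)'$.
- Otherwise: $T^+=(T^-)'=1$, $B'=BT^-P_c$, and $A=P_{c+1}(T^+)'A'$.

Require $B=T^-=1$ in the first layer and $T^+=A=1$ in the last. Paths through all layers are exactly the grid profiles in which every card is good. The graph has polynomial size, so we can find such a path.

For general $r$, treat each pair (player, hand) as a separate card available only to that player. This one-card game deals the hands independently. Its deal is at total variation distance $\chi$ from the true deal, so all expected payoffs differ by $O(\chi)$. □

### 3.2 Hold'em Endgames

A **hold'em endgame** has $r=2$, a deck with four suits and any number of values, and five public board cards. Hands are ranked by their best five-card combination under the usual rules. Kuhn's betting describes a river on which each player has one bet left. The input consists of the deck, the board, and the ranges.

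Fix an instance of Inhibition. Let $R$ be a set of $k$ **reference** indices, let $U=V\cup R$, and let $*$ be one further index. The board has values $2,4,6,8,10$, with three spades and two diamonds. For each $i\in U\cup\{*\}$ take spades $s_i,s_i'$ and hearts $o_i,o_i'$. Two further spades form the **nuts**.

Give all these hole cards distinct even values above 10. The hearts are lowest, then come the $s_i$, then the $s_i'$, and then the nuts. No pair or straight is possible, and a hand makes a flush exactly when both its cards are spades.

Put $\gamma=k^{-4}$. Let $\omega_i=1/k$ for $i\in R$ and $\omega_i=\gamma$ for $i\in V$. The ranges are as follows.

| Player | Hand | Weight | Indices |
|---|---|---|---|
| 1 | **catcher** $f_j=\{s_j',o_j'\}$ | $\omega_j$ | $j\in U$ |
| 2 | **trash** $\{o_i,o_j'\}$ | $0.9/\lvert U\rvert^2+t_{ij}$ | $i,j\in U\cup\{*\}$ |
| 2 | **flush** $\{s_i,s_j'\}$ | $0.1/\lvert U\rvert^2+\varphi_{ij}$ | $i,j\in U\cup\{*\}$ |
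| 3 | **air** $e_i=\{s_i,o_i\}$ | $24\omega_i$ | $i\in U$ |
| 3 | nuts | $76$ | |

The order of strength is nuts, flush, catcher, air, trash. On $U\times U$, the only perturbations are

$$t_{uu}=\gamma,\qquad \varphi_{vu}=-4\gamma\ \text{ for } v\to u,\qquad \varphi_{vj}=4\gamma^2\,\mathrm{outdeg}(v),\qquad \varphi_{ju}=4\gamma^2,$$

where $u,v\in V$ and $j\in R$. Row $*$ and column $*$ are chosen so that all rows and columns of $t$ and $\varphi$ sum to zero. Every perturbation is $O(k\gamma)$, so the weights are positive. They scale to polynomially bounded integers.

The hands $e_i$ and $f_j$ remove row $i$ and column $j$ from player 2's range. By inclusion–exclusion, the remaining weights of trash and flushes are exactly

$$0.9+t_{ij}\qquad\text{and}\qquad 0.1+\varphi_{ij}. \tag{2}$$

Every hand removes only an $O(1/k)$ fraction of each other range. So, given one or two hands, the remaining hands are within $o(1)$ of independent draws.

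Let $x_i$ be the probability that $e_i$ bets after two checks, and $y_j$ the probability that $f_j$ calls that bet. Let $\bar x,\bar y$ be their averages over $R$. Let $\tau$ be the smallest probability of a hand in a range, which is inverse polynomial in $k$.

**Lemma 3.** *Let $\eta=\gamma^3\tau$. Deleting the bets of players 1 and 2 from an $\eta$-supported profile leaves an $O(\gamma^3)$-supported profile. In that profile the nuts always bet, flushes always call player 3's bet, and trash never does. Moreover, $\bar x=19/21+o(1)$ and $0<\bar y<1$.*

**Proof.** The nuts fold with probability $O(\eta)$. Apart from this event, a bet by player 1 or 2 that no worse hand calls earns at most $3(0.24)-0.76+o(1)=-0.04+o(1)$. Checking and folding earns at least 0.

No hand is worse than trash, so trash bets with probability $O(\eta)$. Up to this probability, a bet by player 1 shows a catcher and a bet by player 2 shows a flush. Worse hands therefore call such bets with probability $O(\eta)$, and so these bets also have probability $O(\eta)$. Each single hand bets with probability $O(\eta/\tau)$, and Lemma 1 applies.

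Now players 1 and 2 always check. Whatever player 2 does, the gain of a bluff lies between $3.6(1-\bar y)-1-o(1)$ and $5(1-\bar y)-1+o(1)$. If $\bar y\le0.7$, all air bluffs. A catcher's call then gains at least $3.5(0.24)-0.76-o(1)=0.08-o(1)$, which forces $\bar y=1$. Hence $\bar y>0.7$, and the nuts always bet.

Some catcher calls, so $5(0.24)\bar x\ge0.76-o(1)$. Thus some air bluffs, which requires $\bar y\le0.8+o(1)$. Both of player 2's decisions are now reached with probability bounded below, so trash folds at both.

A catcher therefore wins at most 4, and $4(0.24)\bar x\ge0.76-o(1)$. A flush that calls behind a catcher wins 5 against air, so it always calls there. The catcher's gain is then $3.5(0.24)\bar x-0.76+o(1)$. Since $0<\bar y<1$, we get $\bar x=19/21+o(1)$. Finally, $4(0.24)(19/21)>0.76$, so flushes also call after a fold. □

**Theorem 2.** *For some constant $c$, finding an $m^{-c}$-equilibrium of a three-player hold'em endgame with $m$ cards is PPAD-complete.*

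**Proof.** The construction has $m=\Theta(k)$. For large $c$, Lemma 1 produces a profile to which Lemma 3 applies. By (2), the gains are, up to positive factors of order 1,

$$\mathrm{Bet}(e_i)=\sum_{j\in U}\omega_j\big[(3-4y_j)(0.9+t_{ij})-0.1-\varphi_{ij}\big],$$

$$\mathrm{Call}(f_j)=-76\Big(1+\frac1{|U|}\Big)+24\sum_{i\in U}\omega_ix_i\big[3.5+4t_{ij}-\varphi_{ij}\big].$$

Each expression takes the same value at all reference indices. Both values are $O(\gamma^3)$, because $\bar x$ and $\bar y$ lie strictly between 0 and 1. Subtracting them gives, for $u\in V$,

$$\mathrm{Bet}(e_u)=\gamma^2(3-4y_u+o(1)),\qquad \mathrm{Call}(f_u)=96\gamma^2(\rho_u+o(1)),$$

where $\rho_u=x_u+\sum_{v\to u}x_v-\bar x$.

Choose $\theta=o(1)$ to dominate the errors. If $\rho_u<-\theta$, then $y_u=0$ and hence $x_u=1$, which contradicts $\rho_u<0$. If $\rho_u>\theta$, then $y_u=1$ and hence $x_u=0$. In all possible cases,

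$$x_u=\Big(\bar x-\sum_{v\to u}x_v\Big)^++o(1).$$

Thus $x/\bar x$ is a $\delta$-solution. □

### 3.3 Two Hole Cards and a Fair Shuffle

Under a fair shuffle we cannot assign roles to the players, since anyone can hold any hand. We design a ranking for which every equilibrium assigns the roles by position.

**The ranking.** Add isolated vertices to $V$ to obtain a set $U$ of size $k$, and call the added vertices **padding**. The **low** cards consist of a group $X_u$ of ten cards for each $u\in U$, and a set $Z$ of twenty cards. The **high** cards consist of $a_u,b_u$ for each $u\in U$, a set $Y$ of $\Delta$ cards, and some **plain** cards. There are three ranks, from worst to best.

1. **Air** consists of all pairs of low cards, and the **spokes** $\{c,a_u\}$ with $c\in X_u$.
2. **Catchers** are the hands $f_u=\{a_u,b_u\}$ and the following **links**:
   - $\{c,b_u\}$ for every arc $v\to u$ and every $c\in X_v$;
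   - enough pairs $\{z,b_u\}$ with $z\in Z$ that each $b_u$ lies in exactly 20 links;
   - enough pairs $\{c,y\}$ with $y\in Y$ that each card $c$ in a group lies in exactly $\Delta$ links;
   - some **tuning links** between $Z$ and the plain cards.
3. **Nuts** are all other hands.

An air hand is **ordinary** if its cards lie in two different groups.

**Definition 1.** *A profile is **standard** if it has the following form. Players 1 and 2 always check. Player 3 bets nuts, checks catchers, and bets each air hand $e$ with some probability $\beta_e$. Against this bet, both opponents call with nuts and fold air. Player 1 calls with each catcher $h$ with some probability $y_h$. Player 2 calls with a catcher exactly when player 1 has folded.*

Put

$$L=\binom{10k+20}{2},\qquad T=\binom{m-4}{2},\qquad Q=\binom{m-2}{2}T.$$

For a set $S$ of cards, let $A(S)$ count the air hands disjoint from $S$, and let $B(S)$ count the non-nut hands disjoint from $S$. In a standard profile, $Q$ times the gains of player 3's bluff and of player 1's call with a catcher are

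$$\mathrm{Bet}(e)=3\sum_{h\text{ air}}A(e\cup h)+4\sum_{h\text{ catcher}}(1-y_h)A(e\cup h)-Q, \tag{3}$$

$$\mathrm{Call}(h)=-T\Big(\binom{m-2}{2}-B(h)\Big)+\sum_{e\text{ air}}\beta_e\big(5B(e\cup h)-T\big). \tag{4}$$

All sums are restricted to disjoint $e$ and $h$. The coefficient 3 in (3) accounts for the chip that air earns by checking into a three-way tie.

**Tuning.** Let $\Phi$ be the value of (3) for a fixed ordinary hand when all $y_h=0$. We arrange that

$$\Phi=2Lk+O(m^2). \tag{5}$$

Without tuning links, $\Phi=(3+o(1))L^2-Q$, and only $Q$ depends on the number of plain cards. Take the least $m$ for which $\Phi\le2Lk$. Then $m=(3^{1/4}+o(1))10k$, and the shortfall is at most $(1+o(1))m^3<2300k^3$.

Each tuning link adds $4L+O(m)=(200+o(1))k^2$ to $\Phi$. So at most $12k$ of them achieve (5). Enough are available, since there are more than $k$ plain cards.

There are $O(m)$ catchers. The fraction of hands that are air tends to $q=1/\sqrt3$, and the fraction that are nuts tends to $1-q$.

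Write $y_u=y_{f_u}$. Let $\beta_{uv}$ be the mean of $\beta_e$ over the 100 hands joining $X_u$ to $X_v$, and set $x_u=\frac1k\sum_{v\ne u}\beta_{uv}$.

**Lemma 4.** *The value $\Phi$ is the same for all ordinary hands, and every standard profile satisfies the following.*

*(a) For ordinary $e$, $\mathrm{Bet}(e)=4L\big(k/2-\sum_hy_h\big)+O(m^2)$.*

*(b) For every link $h$ and every $u$, $\mathrm{Call}(h)\le\mathrm{Call}(f_u)-\Omega(m^3)$.*

*(c) Suppose player 1 folds all links. There is a $\lambda$ such that $\mathrm{Bet}(e)=4(\lambda-y_u-y_v)$ for every ordinary $e$ joining $X_u$ to $X_v$. Air hands meeting $Z$ have $\mathrm{Bet}(e)\le4\lambda-\Omega(m^3)$, and spokes have $\mathrm{Bet}(e)\ge4\lambda+\Omega(m^3)$.*

*(d) Suppose air hands meeting $Z$ check and spokes bet. There is a $\mu$ such that, for all $u$,*

$$\mathrm{Call}(f_u)=500k\Big(x_u+\sum_{v\to u}x_v-\mu\Big)+O(1).$$

**Proof.** The first sum in (3) is the same for all ordinary $e$, by the symmetry of the graph of air hands. The high card of a link lies in no air hand. So for a link $h$, the count $A(e\cup h)$ depends only on whether the low card of $h$ is in $Z$. Every ordinary $e$ meets exactly $2\Delta$ links, none of which meets $Z$. Finally,

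$$A(e\cup f_w)=\binom{10k+18}{2}+10(k-1)-2+|e\cap X_w|.$$

These facts prove the claim about $\Phi$ and the identity in (c). Part (a) follows from (5), since there are $O(m)$ catchers and each count $A(e\cup h)$ is $L+O(m)$.

For the rest of (c), compare with an ordinary hand. If $e$ meets $Z$, the first sum changes by $O(m^2)$. The second loses at least $k-|V|$ links, and so falls by $\Omega(m^3)$. A spoke removes one low card rather than two. This raises the first sum by $\Omega(m^3)$ and changes the second by $O(m^2)$.

For (b), note that $f_u$ meets exactly 31 non-nut hands, including itself, while a link meets at least $10k$. The first term of (4) is therefore smaller for a link by $\Omega(m^3)$. Let $W=\sum_{e\text{ air}}\beta_e(5B(e)-T)$, summed without restriction. Its terms are nonnegative because $q>1/5$. The sum in (4) is at most $W$ for a link, and is $W-O(m^2)$ for $f_u$.

For (d), the first term of (4) does not depend on $u$. If both cards of $e$ lie in groups, inclusion–exclusion gives

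$$B(e\cup f_u)=B(e)-31+|e\cap X_u|+\sum_{v\to u}|e\cap X_v|.$$

Summing over these hands, $\sum_e\beta_e|e\cap X_v|=100kx_v+O(1)$. There remain the $10(k-1)$ spokes disjoint from $f_u$. All spokes have the same $B(e)$, and $B(e\cup f_u)=B(e)-31$ for all but at most 20 of these, for which it is one larger. Their contribution is thus independent of $u$ up to $O(1)$. □

Next we show that equilibria are essentially standard. Start from an $m^{-20}$-equilibrium. Lemma 1 gives an $\eta$-supported profile with $\eta=\Theta(m^{-9})$. Let $p_j(h)$ be the probability that player $j$ bets $h$ when nobody has yet bet, and let $M_j$ be its mean over all hands.

To prove a claim for all large $k$, it suffices to exclude a sequence of counterexamples with $k\to\infty$. We may therefore pass to a subsequence on which all frequencies below converge and each comparison of $M_j$ with $m\eta$ has a fixed outcome. We will use the following fact repeatedly.

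> **(D)** Given one or two hands, the remaining hands are within $O(1/m)$ in total variation of independent uniform hands. The same is therefore true given any event, however unlikely, that depends only on those hands and their holders' plans.

**Lemma 5.** *Suppose $M_j\ge m\eta$, and $M_i\to0$ for all $i<j$. Let $\ell$ be the limiting fraction of air among the bets of player $j$.*

*(a) We have $\ell\le2/5$. In the limit, nuts call the bet, and air calls only as the last responder after a fold.*

*(b) If $j\le2$, then player $j$ bets no catchers, and each later player opens with air with limiting frequency 0.*

**Proof.** Condition on the bet. By (D), in the limit the responders independently hold air with probability $q$ and nuts otherwise. Since $\eta/M_j\to0$, their limiting responses with each of these ranks are optimal at every decision reached with positive probability. In particular, nuts call.

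After a fold, the last responder earns $\frac52\ell-1$ by calling with air. If $\ell>2/5$, someone therefore always calls. A bet with air then earns at most $\frac32q^2-(1-q^2)=-\frac16$, which contradicts $\ell>0$. So $\ell\le2/5$. Calling with air earns at most $\frac52q\ell-1<0$ as first responder, and at most $2\ell-1<0$ behind a caller. This proves (a).

For (b), let $s$ be the limiting frequency with which the last responder calls with air after a fold. Let $d$ be the limiting probability that someone bets after $j$ checks, given that both opponents hold air. By (D), the following values hold in the limit for every individual hand of player $j$.

With air, betting earns $\frac13-\frac s2$, while checking and folding earns $\frac{1-d}3$. If $\ell=2/5$, then air bets, so $s\le2d/3$. If $\ell<2/5$, then $s=0$ and the same bound holds.

With nuts or a catcher, compare betting with checking and calling. Against two air hands, betting earns $3+s$ and the alternative earns at least $3+d$. If some opponent holds nuts, a bet draws no chip from air, so the alternative is no worse. Checking and calling is therefore better by at least $(d-s)/3\ge d/9$.

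If $d>0$, only air bets, contradicting $\ell\le2/5$. Hence $d=s=0$. A catcher then earns $1/3$ by betting and 1 by checking and folding. □

Let $\beta$ be the limiting frequency with which player 3 bets air after two checks.

**Lemma 6.** *We have $\beta>0$ and $M_1,M_2<m\eta$.*

**Proof.** If $\beta>0$, Lemma 5(b) excludes first $M_1\ge m\eta$ and then $M_2\ge m\eta$. So suppose $\beta=0$.

Let $S$ be the event that player 3 holds an ordinary hand that checks with positive probability. Then $\Pr(S)\to q$. Define $w(h_1,h_2)$ to be $-1$ if either hand is nuts, 2 if both are air, and 3 otherwise. This is a lower bound on the advantage of bluffing whenever no non-nut hand calls. Put

$$\Psi=\mathbb E[1_S(1-p_1)(1-p_2)w]=\mathbb E[1_Sw]-\mathbb E[1_Sp_1w]-\mathbb E[1_S(1-p_1)p_2w].$$

We claim that $\Psi=\Omega(1/m)$. The first expectation on the right is at least $\Pr(S)\Phi/Q=\Omega(1/m)$. The second is $O(m\eta)$ if $M_1<m\eta$. Otherwise, by (D) and Lemma 5, it equals

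$$M_1q\,(3q\ell-1+o(1))\le-M_1/10.$$

If $M_1\to0$, the same argument bounds the third expectation above by $O(m\eta)$. If $M_1$ has a positive limit, Lemma 5(b) says that player 2 bets air with frequency $o(1)$. The third expectation is then at most $o(1)$, which is absorbed by $M_1/10$. This proves the claim.

Let $C$ be the event that players 1 and 2 check and that one of them would call player 3's bet with a non-nut hand. Hands in $S$ gain at most $\eta$ by betting, so $\eta\ge\Psi-5\Pr(C)$. Hence $\Pr(C)=\Omega(1/m)$.

For player 3, betting nuts is never worse than checking, and is better by at least $1/2$ on $C$. By (D), the nut hands with gain at most $\eta$ form an $o(1)$ fraction of all hands. So, given any $h_1,h_2$, player 3 bets nuts with probability $1-q-o(1)$ and bets other hands with probability $o(1)$. One of players 1 and 2 then gains $\Omega(\Pr(C))>\eta$ by folding all non-nut hands to that bet. This is a contradiction. □

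Each hand of players 1 and 2 now bets with probability $O(m^3\eta)$. We delete these bets. By Lemma 1 the profile is $O(m^{-6})$-supported, which is a slack of $o(1)$ on the scale of (3) and (4).

**Lemma 7.** *The resulting profile is standard, and $\beta=(3-\sqrt3)/(5-\sqrt3)\approx0.388$.*

**Proof.** Apply Lemma 5(a) with $j=3$. Player 3 bets with probability bounded below, and player 1 calls with limiting frequency $1-q$. All responses to this bet are thus reached with probability bounded below. By (D), every strict preference in the limit is followed by each individual hand.

So nuts always call, and player 1 always folds air. Player 2 calls behind player 1 only with nuts, since player 1's callers are nuts with probability $1-o(1)$. Player 3 checks catchers, which in the limit earn 1 by checking and at most $2/3$ by betting.

Conditional on the decision being reached, calling with a catcher earns $5q\ell-1$ in the limit for player 1. For player 2 after a fold, it earns $5\ell-1$.

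If $5q\ell>1$, all catchers call in both situations. By Lemma 4(a), ordinary hands have $\mathrm{Bet}(e)\le-\Omega(m^3)$, and calls by air only lower this. That contradicts $\beta>0$.

If $5q\ell<1$, player 1 folds all catchers and player 2 folds air. Every ordinary hand has $\mathrm{Bet}(e)\ge\Phi$ and bluffs. Then $\ell\ge q>2/5$, again a contradiction.

Hence $\ell=1/(5q)$, which lies strictly between $1/5$ and $2/5$. After a fold, player 2 therefore calls with catchers and folds air. Every nut hand of player 3 gains $\Omega(1/m)$ from calls by the hands $f_u$, so it bets. The profile is standard, and $q\beta/(1-q+q\beta)=1/(5q)$ gives the value of $\beta$. □

The main theorem follows by reading a solution off the bluffing frequencies.

**Theorem 3.** *Given a ranking of the two-card hands of an $m$-card deck, finding an $m^{-20}$-equilibrium of three-player poker with Kuhn's betting and a fair shuffle is PPAD-complete. This holds even for rankings with three values.*

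**Proof.** The ranking is built in polynomial time, and Lemmas 6 and 7 turn an $m^{-20}$-equilibrium into a standard profile. Since $0<\beta<1$, some ordinary hand bets with positive probability and some ordinary hand checks with positive probability. Lemma 4(a) gives $\sum_hy_h=k/2+O(1)$.

Some $f_u$ therefore folds with positive probability, so player 1 folds all links by Lemma 4(b). In Lemma 4(c) we must have $-o(1)\le\lambda\le2+o(1)$. Thus air meeting $Z$ checks and spokes bet, and Lemma 4(d) applies.

Put $\rho_u=x_u+\sum_{v\to u}x_v-\mu$. For some $\theta=o(1)$ we have

$$y_u+y_v<\lambda-\theta\ \Rightarrow\ \beta_{uv}=1,\qquad y_u+y_v>\lambda+\theta\ \Rightarrow\ \beta_{uv}=0, \tag{6}$$

$$\rho_u>\theta\ \Rightarrow\ y_u=1,\qquad \rho_u<-\theta\ \Rightarrow\ y_u=0. \tag{7}$$

The mean of $y_u$ is $1/2+o(1)$ and the mean of $x_u$ is $\beta+o(1)$. Both statements also hold over the padding alone.

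*Step 1: the value of $\mu$.* If $y_u<y_v-2\theta$, then (6) gives $\beta_{uw}\ge\beta_{vw}$ for all other $w$, and so $x_u\ge x_v$.

Some padding vertex has $y\le0.6$, and by (7) it has $x\le\mu+\theta$. Hence every vertex with $y=1$ has $x\le\mu+\theta$. By (7), it follows that $\rho_u\le\theta$ on the padding.

Likewise, some padding vertex has $y\ge0.4$ and $x\ge\mu-\theta$. Hence every vertex with $y=0$ has $x\ge\mu-\theta$. By (7), it follows that $\rho_u\ge-\theta$ for all $u$. All padding vertices therefore have $|x_u-\mu|\le\theta$, and $\mu=\beta+o(1)$.

*Step 2: $y_u=1$ implies $x_u=o(1)$.* Suppose $y_u=1$ and $\beta_{uw}>0$ for a padding vertex $w$. Then $1+y_w\le\lambda+\theta$. By (6), $\beta_{vw}=1$ for every $v\ne w$ with $y_v<1-2\theta$. There are at least $(1/2-o(1))k$ such vertices, so $x_w\ge1/2-o(1)$. This contradicts $x_w=\beta+o(1)$. Hence $x_u\le|V|/k=o(1)$.

*Step 3: decoding.* Each $u\in V$ has either $|\rho_u|\le\theta$, or $\rho_u>\theta$ and $x_u=o(1)$. In both cases,

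$$x_u=\Big(\mu-\sum_{v\to u}x_v\Big)^++o(1).$$

Dividing by the mean of $x$ over $U$, which is $\mu+o(1)$, gives a $\delta$-solution. Lemma 2 completes the proof. □

## 4. CONSEQUENCES FOR SFRD

The hardness results limit what any convergence theorem for multiplayer poker can say.

**Corollary 1.** *Unless PPAD is solvable in polynomial time, there is no polynomial $P$ such that discrete-time SFRD, started from the uniform profile, always reaches an $\epsilon$-equilibrium within $P(m,1/\epsilon)$ iterations on the games of Theorem 3. This applies to both current and average profiles. It also applies to any deterministic regret minimizer that takes polynomial time per iteration.*

**Proof.** The SFRD update is Lipschitz in the behavioral probabilities, with a constant polynomial in $m$. So $t$ iterations can be simulated to accuracy $\epsilon$ with $O(t\log m+\log(1/\epsilon))$ bits per number. Each current and average profile can be tested by computing best responses. A polynomial bound would therefore solve the problem of Theorem 3. The same test works for any other efficient iteration. □

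With one hole card, equilibria are easy to approximate, but SFRD need not find them. Oscillating dynamics in a related game were studied in [2]. In the following game even the time averages fail. The deck is $J<Q<K<A$. Player 1 holds the king and player 2 the queen. Player 3 holds the ace with probability $7/9$, and the jack otherwise.

**Theorem 4.** *In this game there is an $\epsilon_0>0$ and a nonempty open set of fully mixed initial profiles from which the average profile of continuous-time SFRD is not an $\epsilon_0$-equilibrium at any sufficiently large time.*

**Proof.** Let $s\in[0,1]^4$ list the probabilities that player 1 bets, that player 2 bets, that the ace checks, and that the queen calls player 3's bet behind the king. The face $s=0$ is invariant. On it, the responses to bets by players 1 and 2 are constant. Fix these responses fully mixed, with the ace almost always calling and hands worse than the bettor's almost always folding.

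Let $b$ be the probability that the jack bets, $y$ that the king calls, and $z$ that the queen calls after a fold. On the face, (1) becomes

$$(\operatorname{logit}b)'=\tfrac29\big(4(1-y)(1-z)-1\big),\quad(\operatorname{logit}y)'=\tfrac{8b-7}{9},\quad(\operatorname{logit}z)'=(1-y)\tfrac{8b-7}{9}.$$

The last expression equals $(\log y)'$, so $z/(1-z)=\kappa y$ for a constant $\kappa>0$. Write $\xi=\operatorname{logit}b$ and $\zeta=\operatorname{logit}y$. The system takes the form $\dot\xi=-G'(\zeta)$, $\dot\zeta=F'(\xi)$, where $F$ and $G$ are strictly convex and tend to infinity in both directions. Thus $F+G$ is conserved and every nonconstant interior orbit is periodic. Fix one.

Averaging over a period gives $\bar b=7/8$ and $\overline{(1-y)(1-z)}=1/4$. Since $z$ is a strictly increasing function of the nonconstant $y$, their covariance is positive. Hence $(1-\bar y)(1-\bar z)<1/4$. In the average profile the jack bluffs with probability $7/8$ at a strict loss.

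It remains to show that this persists off the face. Along the orbit, checking the ace and calling behind the king are strictly worse than their alternatives. A bet by player 1 or 2 earns at most about $3\cdot\frac29-\frac79<0$. Checking earns at least $-(\log(1-y))'$ for player 1, and earns $-(\log(1-z))'$ for player 2. Both expressions average to zero. So every coordinate of $s$ has a negative mean growth rate.

Take a local section transverse to the orbit. Its return map is smooth and fixes all nearby points with $s=0$. Near the orbit it therefore shrinks $\|s\|$ by a fixed factor and moves the other coordinates by $O(\|s\|)$. From any sufficiently close starting point, $s$ decays geometrically and the total drift is small. The long-run averages stay close to those of the orbit, and so stay away from equilibrium. □

## 5. CONCLUSION AND FUTURE WORK

One-card poker is tractable for every fixed number of players, and two-player poker is tractable for every fixed number of hole cards. Three players with two cards each give a PPAD-complete problem, even with a fair deck and a single bet. Good behavior on Kuhn poker therefore cannot extend to a polynomial guarantee for multiplayer poker, unless PPAD is solvable in polynomial time. The obstacle is card removal, since Theorem 1 solves the game once the hands are dealt independently.

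These results concern growing decks and small errors, and they do not bound the cost of solving the 52-card game. The exponent in Theorem 1 also grows quickly with $n$. We leave open where the threshold lies between accuracies $m^{-1}$ and $m^{-20}$, and whether several betting rounds make constant accuracy hard. Theorem 4 uses unequal ranges, so the convergence of SFRD on KP($n$) itself also remains open.
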